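# Chattering in Polyhedral Differential Inclusions of Relative Degree One: Rational and Transcendental Cross Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bolza problems for higher order polyhedral differential inclusions with box-constrained inputs and separable, convex, piecewise linear costs that are analytic in time. Every output is assumed to have relative degree one with respect to every input. We show that such problems can chatter, and that this depends on the arithmetic of the coefficients. For two inputs and two outputs, let $\chi(\varepsilon)$ be the cross ratio of the transfer matrix at the Laplace variable $1/\varepsilon$. If $\chi(0)$ is a negative rational number and $\chi-\chi(0)$ has a zero of odd order at $0$, then for suitable data and a short horizon the switchings of the unique optimal trajectory accumulate at a doubly exponential rate. If $\chi(0)$ is transcendental, no data produce chattering. Both results have versions in every dimension. Chattering is also impossible if $0<\chi(0)\ne1$, provided that the kinks of the costs neither vanish nor meet tangentially. An autonomous example shows that an arbitrarily small linear drift can destroy the piecewise analytic structure of a separated continuous linear program.

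*2020 Mathematics Subject Classification.* Primary 49K21; Secondary 34A60, 49J30, 49N05, 90C05.

*Keywords.* Polyhedral, Differential inclusions, Euler-Lagrange, Chattering, Continuous linear programming.

## 1. Introduction

Our subject is the number of switchings in the following problem $(PC)$ for an $s$-th order polyhedral differential inclusion:

$$\text{minimize}\quad J=\int_0^T\Big[\sum_{j=1}^m f_j(y_j(t),t)+\sum_{i=1}^n g_i(u_i(t),t)\Big]dt+\varphi(z(T)) \tag{1}$$

subject to

$$x^{(s)}(t)\in\sum_{k<s}A_kx^{(k)}(t)+\prod_{i=1}^n\operatorname{dom}g_i(\cdot,t)\quad\text{a.e.},\qquad z(0)=\theta. \tag{2}$$

Here $x(t)\in\mathbb R^n$ and $z=(x,\dots,x^{(s-1)})$. The *inputs* are $u=x^{(s)}-\sum_{k<s}A_kx^{(k)}$ and the *outputs* are $y=\sum_{k<s}C_kx^{(k)}\in\mathbb R^m$. The matrices are constant, and $\varphi$ is finite and convex. The functions $f_j$ and the conjugates $g_i^*$ have the form

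$$f_j(y,t)=\mu_j^0(t)y+\sum_{c\in\mathcal B_j}\delta_c(t)\big(y-\beta_c(t)\big)^+,\qquad g_i^*(q,t)=u_i^0(t)q+\sum_{c\in\mathcal A_i}\delta_c(t)\big(q-\beta_c(t)\big)^+. \tag{3}$$

The index sets are finite, disjoint and possibly empty. All coefficients are analytic on $[0,T]$, and $\delta_c\ge0$. Thus $g_i(\cdot,t)$ is a convex piecewise linear function on a compact interval. We call the data (3) *simple* if all $\delta_c>0$ on $[0,T]$ and no two thresholds $\beta_c$ of one index set ever have the same value and the same derivative.

Write (2) as $z'=Az+Bu$, $y=Cz$, and put

$$G(\varepsilon)=C(I-\varepsilon A)^{-1}B,\qquad \chi_{ji}=\frac{G_{j1}G_{1i}}{G_{11}G_{ji}},\qquad \chi=\chi_{22}. \tag{4}$$

Throughout the paper **all entries of $G(0)=C_{s-1}$ are nonzero**. This is the meaning of relative degree one. The functions $\chi_{ji}$ are the *cross ratios* of the system.

Demir Sağlam and Mahmudov [3] obtained sufficient Euler-Lagrange conditions for higher order polyhedral inclusions by a formal limit in discrete approximations; see also [7]. To compute a trajectory from such conditions arc by arc, one needs the number of arcs to be finite. This question is central to continuous linear programming [1], [9].

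For separated programs, in which the velocity does not depend on the state, the answer is favourable. Pullan [10] proved that piecewise analytic data and a bounded feasible region give piecewise analytic solutions. Weiss [13] and Shindin and Weiss [15] described solutions by finite sequences of bases.

In the opposite direction, the chattering examples of Fuller [4] and Marchal [8], and the theory of Zelikin and Borisov [16], rest on singular arcs of order at least two. The example of Robbins [11] has a state constraint of order three. For junctions with state constraints see the survey [5]. We know of no earlier linear problem with polyhedral data that chatters in relative degree one.

We prove the following.

1. If $n,m\ge2$, $\chi(0)$ is a negative rational number and $\chi-\chi(0)$ has a zero of odd order at $0$, then some simple polynomial data force chattering on a short horizon (Theorem 3.2).
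2. If every polynomial relation over $\mathbb Q$ among the numbers $\chi_{ji}(0)$ holds identically in $\varepsilon$, then no data produce chattering (Theorem 5.2).
3. If $n=m=2$ and $0<\chi(0)\neq1$, then no simple data produce chattering (Theorem 5.3).
4. Linearly independent first order state constraints can have a contact set with infinitely many components, in an autonomous problem with linear cost (Example 6.1).

For two inputs and two outputs with rational $\chi(0)\ne1$ and $\chi'(0)\ne0$, simple data can therefore produce chattering exactly when $\chi(0)<0$. We do not settle the case in which $\chi(0)$ is a negative irrational algebraic number.

In Section 2 the Euler-Lagrange inclusion is rewritten as a system of relays.

In Section 3 chattering trajectories are built from closed cycles of relay settings. A rational cross ratio supplies such a cycle through a pair of lattice paths.

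Sections 4 and 5 contain the finiteness results. The monotone quantity used there is related to the monotone objective values of successive bases in [13]. Its scaling is modelled on the monotonicity formula of G. S. Weiss [14]. Testing it along Puiseux arcs is an idea taken from the proof of the gradient conjecture [6].

Section 6 treats the example with state constraints.

## 2. The Euler-Lagrange Inclusion as a System of Relays

The following criterion is classical.

**Theorem 2.1.** *A feasible trajectory of $(PC)$ is optimal if and only if there are a measurable $\mu$ and an absolutely continuous $p$ such that, with $q=B^*p$,*

$$p'=-A^*p+C^*\mu,\quad \mu_j\in\partial f_j(y_j,t),\quad u_i\in\partial g_i^*(q_i,t)\quad\text{a.e.},\qquad -p(T)\in\partial\varphi(z(T)). \tag{5}$$

*Every other optimal input $\hat u$ satisfies $\hat u_i\in\partial g_i^*(q_i,t)$ a.e. with the same $q$.*

*Proof.* If (5) holds, then for every feasible $\hat z$ the subgradient inequalities give

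$$J(\hat z)-J(z)\ge\int_0^T\big[\mu\cdot C(\hat z-z)+q\cdot(\hat u-u)\big]dt-p(T)\cdot(\hat z-z)(T)=0.$$

Equality forces $q_i\in\partial g_i(\hat u_i,t)$ a.e. Conversely, as a function of $u\in L^2$, the cost is the sum of the integral functional of the $g_i$ and a finite continuous convex functional. The sum rule, the chain rule and the pointwise description of subdifferentials of integral functionals [12] give (5). □

A solution of (2) and (5) is an *extremal*. We call $c\in\mathcal A_i$ an *input relay*, with switching function $\eta_c=q_i-\beta_c$. We call $c\in\mathcal B_j$ an *output relay*, with $\eta_c=y_j-\beta_c$. The inclusions in (5) say that

$$u_i=u_i^0+\sum_{c\in\mathcal A_i}\lambda_c,\qquad\mu_j=\mu_j^0+\sum_{c\in\mathcal B_j}\lambda_c,$$

where $\lambda_c\in[0,\delta_c]$ is measurable, $\lambda_c=0$ where $\eta_c<0$, and $\lambda_c=\delta_c$ where $\eta_c>0$.

**Definition 2.2.** An extremal has *finite structure* if $[0,T]$ splits into finitely many intervals on each of which every relay is off ($\lambda_c\equiv0$), on ($\lambda_c\equiv\delta_c$) or singular ($\eta_c\equiv0$). Otherwise it *chatters*.

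Let $\mathcal I$ denote integration from $0$. For $h$ analytic near $0$, the Taylor series defines an operator $h(\mathcal I)$. It equals $h(0)$ plus convolution with an entire kernel, and $h\mapsto h(\mathcal I)$ respects products. In this notation

$$y=\mathcal IG(\mathcal I)u+Ce^{At}z(0),\qquad q=\mathcal IG(-\mathcal I)^*\mu+B^*e^{-A^*t}p(0). \tag{6}$$

So the switching functions of each kind of relay are driven only by relays of the other kind.

We shall use two symmetries. Multiplying an input or an output by a nonzero constant preserves the form (3) and the cross ratios. Reversing time and changing the signs of $u$ and $p$ gives a relay system of the same form, with $G(-\varepsilon)$ in place of $G(\varepsilon)$.

## 3. Sufficient Conditions For Chattering

A *setting* $S$ declares each relay on or off. Let $\eta_c^S$ be the switching function given by (6) when $z(0)=p(0)=0$ and $S$ is held at all times. Define the *margin* $\pi_c^S$ to be $\eta^S_c$ if $c$ is on in $S$, and $-\eta_c^S$ otherwise.

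**Lemma 3.1.** *Let all $\beta_c(0)=0$. Let $(S_k)_{k\in\mathbb Z}$ be a periodic sequence of settings in which $S_{k+1}$ differs from $S_k$ in one relay $c_k$. Suppose that the $c_k$ are alternately input and output relays, that $c_k\ne c_{k-2}$, and that for some integer $\nu\ge1$:*

*(a) $(\pi_c^{S_k})'(0)>0$ for $c\ne c_{k-1},c_k$;*

*(b) $\pi_{c_k}^{S_k}(t)=-\kappa_kt^{\nu+1}+O(t^{\nu+2})$ with $\kappa_k>0$.*

*Then for every small $T>0$ there is a linear $\varphi$ for which $(PC)$ with $\theta=0$ has a unique optimal trajectory. It has the setting $S_k$ on $(t_{k-1},t_k)$, where $T=t_0>t_{-1}>\cdots$ and $t_{k-1}\asymp t_k^{\nu+1}$.*

*Proof.* Put $m_k=(\pi^{S_{k-1}}_{c_k})'(0)>0$. Choose numbers $\rho_k\in[\kappa_k/(2m_k),2\kappa_k/m_k]$ for $k\le0$, and set $t_{k-1}=\rho_kt_k^{\nu+1}$. Apply $S_k$ on $(t_{k-1},t_k)$, starting from $z(0)=p(0)=0$.

Let $c$ be of the same kind as $c_k$. Let $\pi_c$ be its actual switching function, signed according to the state of $c$ in $S_k$. The relays driving $c$ are set as in $S_{k-1}$ on $(t_{k-3},t_{k-1})$ and as in $S_k$ on $(t_{k-1},t_{k+1})$, where $t_1:=T$. Since $t_{k-3}=O(t_{k-1}^2)$, formula (6) gives on $[t_{k-1},t_{k+1}]$

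$$\pi_c(t)=\pi_c^{S_k}(t)+\big(\pi_c^{S_{k-1}}-\pi_c^{S_k}\big)'(0)\,t_{k-1}+O(t\,t_{k-1}),\qquad \pi_c'=(\pi_c^{S_k})'+O(t_{k-1}), \tag{7}$$

uniformly in $k$ and in the choice of the $\rho_k$.

In particular $\pi_{c_k}(t_k)=t_k^{\nu+1}(m_k\rho_k-\kappa_k+O(T))$. For small $T$, the map

$$\rho_k\longmapsto\rho_k-\frac{\pi_{c_k}(t_k)}{m_kt_k^{\nu+1}}=\frac{\kappa_k}{m_k}+O(T)$$

therefore sends the product of our intervals into itself. It is continuous in the product topology, so the Schauder-Tychonoff theorem gives a fixed point. There $\pi_{c_k}(t_k)=0$ for all $k\le0$.

We now check the signs on $[t_{k-1},t_{k+1}]$. By (7), $\pi_{c_k}$ is positive for $t\le t_k/2$ and strictly decreasing for $t\ge t_k/2$. It therefore changes sign exactly at $t_k$. For $c\ne c_k$, the function $\pi_c$ is increasing by (a) and (7). It is positive at $t_{k-1}$: for $c\ne c_{k-2}$ this follows from (a) and (7), and for $c=c_{k-2}$ from the sign change at $t_{k-2}$.

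Hence (5) holds with $\varphi(z)=-p(T)\cdot z$. All switching functions are nonzero a.e., so Theorem 2.1 gives optimality and uniqueness. □

**Theorem 3.2.** *Let $n,m\geq2$. Suppose that $\chi(0)$ is a negative rational number and that $\chi-\chi(0)$ has a zero of odd order $\nu$ at $0$. Then there are polynomial data (3) with the following property. For every small $T>0$ they are simple, and for $\theta=0$ and a suitable linear $\varphi$ the optimal trajectory is unique and chatters. Its switching times decrease to $0$ and satisfy $t_{k-1}\asymp t_k^{\nu+1}$.*

*Proof.* Set all but the first two inputs to zero, and give all but the first two outputs zero cost. We may then assume $n=m=2$. Write $\chi(0)=-b/a$ with coprime positive integers $a,b$, and put

$$\rho=\big(\chi(0)/\chi\big)^{1/2}=1+\kappa\varepsilon^\nu+\cdots,\qquad \hat G=\begin{pmatrix}\rho&1\\-1/a&\rho/b\end{pmatrix},\qquad\kappa\ne0.$$

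The matrices $G$ and $\hat G$ have the same cross ratio. So $G=D_1\hat GD_2$ with invertible analytic diagonal matrices $D_1,D_2$. After rescaling, $D_1(0)=D_2(0)=I$.

*The cycle.* Let $0=\sigma_0<\dots<\sigma_{a+b-1}=1$ be the multiples of $1/a$ and of $1/b$ in $[0,1]$. Subdivide the boundary of the unit square by the vertices $(\sigma_l,0)$ and $(\sigma_l,1)$. To each open edge attach the lattice point

$$u=\big(\lceil a\mu_1-\mu_2\rceil,\ \lfloor b\mu_1+\mu_2\rfloor\big), \tag{8}$$

where $\mu$ is any point of the edge.

The left and right sides receive $(0,0)$ and $(a,b)$. The $l$-th bottom edge receives a point $u$ with $u_1+u_2=l$ and $u_2/b<u_1/a$. The $l$-th top edge receives $u+(-1,1)$, for which this inequality is reversed. These points form the two Christoffel paths from $(0,0)$ to $(a,b)$.

Go around the square counterclockwise and list all incident pairs (edge, vertex). This gives a periodic sequence of pairs $(u,\mu)$ in which $u$ and $\mu$ change alternately. Each pair defines a setting of the following relays.

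| Relay | On when | Required value of $(\eta_c^S)'(0)$ |
|---|---|---|
| input 1, number $l=1,\dots,a$ | $u_1\ge l$ | $\mu_1-\mu_2/a-(l-1)/a$ |
| input 2, number $l=1,\dots,b$ | $u_2\ge l$ | $\mu_1+\mu_2/b-l/b$ |
| output 1, number $l=1,\dots,a+b-1$ | $\mu_1\ge\sigma_l$ | $u_1+u_2-l$ |
| output 2 | $\mu_2=1$ | $u_2/b-u_1/a$ |

Consecutive settings differ in one relay. Each relay is switched on once and off once per period, and $c_k\ne c_{k-2}$.

By (8), the entries of the first two rows have the sign required by Lemma 3.1(a) on each open edge. At a vertex exactly one of them vanishes, because $a$ and $b$ are coprime, and it belongs to the relay switched there. By the description of the lattice points, the entries of the last two rows have the required strict sign, except for the relay switched along the edge.

*The data.* Take $u^0=\mu^0=0$. Choose the $\delta_c$ so that the setting $(u,\mu)$ produces the input $D_2(\mathcal I)^{-1}u$ and the multiplier $D_1(-\mathcal I)^{-1}\mu$. Then $\delta_c(0)>0$, and the responses (6) are

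$$y^u=D_1(\mathcal I)\hat G(\mathcal I)(tu),\qquad q^\mu=D_2(-\mathcal I)\hat G(-\mathcal I)^*(t\mu).$$

For each relay take the relevant coordinate of the response at the place where it is switched on and at the place where it is switched off. Let $\beta_c$ be the mean of these two functions.

In the four rows of the table, the on-place minus the off-place equals

$$\Delta\mu=-(1/a,1),\qquad\Delta\mu=(1/b,-1),\qquad\Delta u=(1,-1),\qquad\Delta u=(a,b).$$

Since $\nu$ is odd, the corresponding differences of responses have leading terms

$$\frac{\kappa t^{\nu+1}}{(\nu+1)!}\quad\text{multiplied by}\quad\frac1a,\quad\frac1b,\quad1,\quad1.$$

Hence the slopes are those in the table, and Lemma 3.1(b) holds if $\kappa>0$. If $\kappa<0$, it holds for the cycle traversed clockwise.

The hypotheses of Lemma 3.1 survive replacing the data by their Taylor polynomials of degree $\nu+1$. Thresholds of one coordinate have distinct slopes at $0$, so the data are simple for small $T$. □

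## 4. A Finiteness Theorem For Perturbed Complementarity Systems

In this section $t>0$ is small and $\bar h=\mathcal Ih$. The symbol $\lesssim$ hides a constant independent of $t$. Absolute values and inequalities for vectors are taken componentwise.

**Theorem 4.1.** *Let $E=\mathcal C\sqcup\mathcal S$ be finite and let $L\subset\mathbb R^E$ be a subspace. Let $a,b$ be polynomial curves and $U,M,v,w$ Lipschitz curves in $\mathbb R^E$, all vanishing at $0$. Assume that, almost everywhere:*

*(i) $U\ge0$; for $i\in\mathcal C$, $U_i'\ge0$, $M_i\le0$ and $M_iU_i'=0$; for $i\in\mathcal S$, $M_i'\ge0$ and $U_iM_i'=0$;*

*(ii) $v(t)\in a(t)+L$ and $w(t)\in b(t)+L^\perp$;*

*(iii) $|(U-v)'|\lesssim U+\bar U$ and $|(M-w)'|\lesssim|M|+|\bar M|$.*

*Then, for every $i$, one of $U_i$ and $M_i$ vanishes on a right neighbourhood of $0$.*

The proof needs some notation and three lemmas. Put

$$S=\sum_{\mathcal S}U_iM_i,\qquad R=-\sum_{\mathcal C}U_iM_i,\qquad X=U\cdot|\bar M|+\bar U\cdot|M|.$$

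For each $i$, one of $U_i$ and $|M_i|$ is nondecreasing. Hence $\bar X=\bar U\cdot|\bar M|\le tX$, and for $r\le t$

$$|M(t)|\cdot U(r)\le M(t)\cdot U(r)+2R(t),\qquad |M(r)|\cdot U(t)\le-M(r)\cdot U(t)+2S(t). \tag{9}$$

By (iii), $|U-v|\lesssim\bar U$ and $|M-w|\lesssim|\bar M|$. Therefore

$$\begin{aligned}\int_0^t|M(t)\cdot U(r)-w(t)\cdot v(r)|\,dr&\lesssim\bar X+t\,|M|\cdot\bar U,\\ \int_0^t|M(r)\cdot U(t)-w(r)\cdot v(t)|\,dr&\lesssim\bar X+t\,|\bar M|\cdot U.\end{aligned} \tag{10}$$

Both (9) and (10) remain true when all sums are restricted to a subset of $E$.

A *basis* is a set $N\subset E$ whose coordinates parametrize $L$. For a suitable matrix $H$, the space $L$ is then given by $v_j=\sum_{i\in N}H_{ji}v_i$ for $j\notin N$, and $L^\perp$ by $w_i=-\sum_{j\notin N}H_{ji}w_j$ for $i\in N$. Let $a^N\in a+L$ vanish on $N$, and let $b^N\in b+L^\perp$ vanish off $N$. Orthogonality gives

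$$v(r)\cdot w(\tau)=b^N(\tau)\cdot v(r)+a^N(r)\cdot w(\tau). \tag{11}$$

Let $\Sigma$ be the semialgebraic set of triples $(t,v,w)$ that satisfy (ii) and $|v|,|w|\le Kt$. Here $K$ is so large that $\Sigma$ contains our curve. On $\Sigma$ define

$$\Phi=|v|\cdot|w|,\quad\Gamma_N=a^N\cdot w-b^N\cdot v,\quad\mathcal E_N=\tfrac12(\Phi+\Gamma_N),\quad\mathcal D_N=t(a^N)'\cdot w-t(b^N)'\cdot v.$$

Unless stated otherwise, these are evaluated on our curve. Note that $\Phi=S+R+O(X)$.

For a polynomial in $\tau$, or a pair of them, let $\|\cdot\|_t$ be the sum of the absolute values of the monomials at $\tau=t$. Put

$$Z_N(r)=\big(b^N(\tau)\cdot v(r),\ a^N(\tau)\cdot w(r)\big),\qquad\mathcal Z_N(t)=\|Z_N(t)\|_t.$$

Then $|\Gamma_N|+|\mathcal D_N|\lesssim\mathcal Z_N$.

Since $a^N-a^{N'}\in L$ and $b^N-b^{N'}\in L^\perp$, the difference $\psi_{NN'}=\mathcal E_N-\mathcal E_{N'}$ is a polynomial in $t$ alone. For the same reason $Z_N-Z_{N'}$ is a fixed polynomial in $(r,\tau)$. So $d_{NN'}(t)=\|Z_N(t)-Z_{N'}(t)\|_t$ is either identically zero or comparable to an integer power of $t$.

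Given weights $\xi,\omega\in\mathbb R^E_{\ge0}$, call a basis *balanced* if $\xi_i\omega_j\le\xi_j\omega_i$ whenever $H_{ji}\ne0$. For positive weights, a basis minimizing $\prod_{i\in N}\xi_i/\omega_i$ is balanced. For general weights one obtains a balanced basis by a limit.

In a balanced basis, $H_{ji}\neq0$ implies $\xi_i\omega_j\le(\xi_i\omega_i\xi_j\omega_j)^{1/2}$. Suppose that $|v(t)|\lesssim\xi$ and $|w(t)|\lesssim\omega$, and put $P=\xi\cdot\omega$. From $a_j^N=v_j-\sum_i H_{ji}v_i$ and $b_i^N=w_i+\sum_j H_{ji}w_j$ we get

$$\|a_j^N\|_t\,\omega_j\lesssim(P\xi_j\omega_j)^{1/2},\qquad\|b_i^N\|_t\,\xi_i\lesssim(P\xi_i\omega_i)^{1/2},\qquad\mathcal Z_N(t)\lesssim P. \tag{12}$$

Take $\xi=|v|$ and $\omega=|w|$. We obtain $K_0\ge1$ such that, at every point of $\Sigma$,

$$\min_{N'}|\mathcal E_N-\psi_{NN'}|\le K_0\Phi. \tag{13}$$

Finally, let $\operatorname{ord}h$ be the supremum of all $\gamma$ for which $t^{-\gamma-1}h$ is integrable near $0$. A semialgebraic germ has a convergent Puiseux expansion [2], and $\operatorname{ord}h$ is its leading exponent. For a nonzero germ, $th'=(\operatorname{ord}h+o(1))h$.

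**Lemma 4.2.** *Along any semialgebraic arc in $\Sigma$ parametrized by $t\downarrow0$,*

$$\mathcal D_N\le t\frac{d}{dt}\mathcal E_N-(1-o(1))\Phi.$$

*Proof.* Differentiating (11) in $r$ and in $\tau$ along the arc gives $t\Gamma_N'=2\mathcal D_N+t(v\cdot w'-v'\cdot w)$. Hence

$$t\mathcal E_N'-\mathcal D_N=\sum_{v_iw_i>0}tv_iw_i'-\sum_{v_iw_i<0}tv_i'w_i.$$

All $v_i$ and $w_i$ have order at least $1$, and the claim follows. □

**Lemma 4.3.** *Fix $N$ and put $e=S-(b^N+M-w)\cdot v$. Then*

$$e=\mathcal E_N+O(X),\qquad te'=\mathcal D_N+O(t\Phi+tX), \tag{14}$$

$$X(t)\lesssim t\Phi(t)+t\mathcal Z_N(t)+\int_0^t\|Z_N(r)\|_t\,dr. \tag{15}$$

*In particular $\operatorname{ord}X\ge1+\operatorname{ord}(\Phi+\mathcal Z_N)$.*

*Proof.* By (11), $\mathcal E_N=\frac12(\Phi+v\cdot w)-b^N\cdot v$, which gives the first formula. By (i), $S'=M\cdot U'$. Also $(w-b^N)\cdot v'=w\cdot(a^N)'$. Therefore

$$e'=\mathcal D_N/t+M\cdot(U-v)'-(M-w)'\cdot v, \tag{16}$$

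and (iii) gives the second formula.

Integrate (9) over $r$, then apply (10) and (11). This bounds $X$ by the right side of (15) plus $O(tX)$, and the last term is absorbed.

Let $\gamma<\operatorname{ord}\mathcal Z_N$, and let $\zeta(r)\tau^l$ be a monomial of $Z_N(r)$. Then $t^l\int_0^t|\zeta|=O(t^{\gamma+1})$. For $l\le\gamma+1$ this holds because $r^{l-\gamma-1}\zeta$ is integrable, and for larger $l$ it is trivial. This proves the last assertion. □

**Lemma 4.4.** *Fix $N$ and put $\Theta=\Phi+|\Gamma_N|+t^{-1}\int_{t/2}^t|\Gamma_N|+X$. If $k$ is an integer and $\operatorname{ord}\Theta>k$, then $\mathcal Z_{N'}\lesssim\Theta+t^{k+1}$ for some basis $N'$.*

*Proof.* Let $\langle\cdot\rangle$ denote the mean over $r\in[(1-\sigma)t,t]$, where $\sigma<1/2$ will be chosen below. Let $N_t$ be balanced for

$$\xi=U(t)+\langle U\rangle+\bar U(t),\qquad\omega=|M(t)|+|\langle M\rangle|+|\bar M(t)|.$$

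By (12), $\mathcal Z_{N_t}(t)+\langle\|Z_{N_t}(r)\|_t\rangle\lesssim P$, uniformly in $\sigma$.

Monotonicity gives $\langle U\rangle\cdot|\langle M\rangle|\le|M|\cdot\langle U\rangle+|\langle M\rangle|\cdot U$. So (9) and (10) yield

$$P\le2\big\langle w(t)\cdot v(r)-w(r)\cdot v(t)\big\rangle+O(\Phi+X/\sigma).$$

By (11), the mean equals $\Gamma_{N_t}(t)-\langle\Gamma_{N_t}\rangle+O(\sigma P)$. The polynomial $\Gamma_{N_t}-\Gamma_N$ has size $O(P+|\Gamma_N(t)|)$ at $t$, and it varies over the window by $O(\sigma)$ times that size. Thus $P\le O(\sigma P)+O(\Theta/\sigma)$. Fixing $\sigma$ small, we obtain

$$\mathcal Z_{N_t}(t)+\langle\mathcal Z_{N_t}\rangle\lesssim\Theta(t). \tag{17}$$

If $(1-\sigma/2)t\le t'\le t$, the two windows share an interval of length $\sigma t/2$. Hence $d_{N_tN_{t'}}(t)\lesssim\Theta(t)+\Theta(t')$.

Since $\operatorname{ord}\Theta>k$, there are $t_l\downarrow0$ with $t_{l+1}\ge(1-\sigma/2)t_l$ and $\Theta(t_l)=o(t_l^k)$. For large $l$ the bases $N_{t_l}$ therefore lie in one class of the equivalence relation $d=O(t^{k+1})$. Take $N'$ in this class. Comparing $t$ with a neighbouring $t_l$ gives $d_{N_tN'}(t)\lesssim\Theta(t)+o(t^k)$.

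Each of the finitely many functions $d$ is either $O(t^{k+1})$ or $\gtrsim t^k$. So $d_{N_tN'}(t)\lesssim\Theta(t)+t^{k+1}$, and (17) finishes the proof. □

*Proof of Theorem 4.1.* Choose $N$ maximizing $\gamma_*=\operatorname{ord}(\Phi+\mathcal Z_N)\ge2$, and drop the index $N$.

**Step 1: $\gamma_*=\infty$.** Suppose not. Choose rationals $\gamma$ and $0<\epsilon\le1/(5K_0)$ such that $|\gamma-\gamma_*|<\epsilon/2$ and $[\gamma-\epsilon,\gamma+\epsilon]$ contains no integer other than possibly $\gamma$. By Lemma 4.3, $|e|\le t^{\gamma-\epsilon}$ for small $t$.

Let $\mathcal V$ be the set of finite limits of $t^{-\gamma}\psi_{NN'}(t)$ as $t\to0$. It is finite and contains $0$. Consider any point of $\Sigma$ with small $t$ and any number $e$ with $|e|\le t^{\gamma-\epsilon}$. Put $\mathrm{Err}=t^{\gamma+\epsilon}+t^{-\epsilon}|e-\mathcal E|$. We claim that

$$\operatorname{dist}(e,t^\gamma\mathcal V)\le K_0\Phi+\mathrm{Err},\qquad\mathcal D\le\gamma e-\tfrac12\Phi+\mathrm{Err}. \tag{18}$$

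For the first inequality, take $\psi$ from (13). If $\operatorname{ord}\psi\ge\gamma$, then $\psi$ lies within $t^{\gamma+\epsilon}$ of $t^\gamma\mathcal V$. Otherwise $|\psi|\ge2|e|$, and so $|e|\le|e-\psi|$.

If the second inequality failed for arbitrarily small $t$, it would fail along a semialgebraic arc, by the curve selection lemma [2]. On this arc let $h$ be $e$ minus the nearest point of $t^\gamma\mathcal V$. Lemma 4.2 gives

$$\mathcal D-\gamma e\le th'-\gamma h-(1-o(1))\Phi+o(\mathrm{Err}).$$

If $\operatorname{ord}h>\gamma+\epsilon$, then $th'-\gamma h=o(\mathrm{Err})$. Otherwise $|\operatorname{ord}h-\gamma|\le\epsilon$, and $th'-\gamma h\le2\epsilon|h|\le\frac25(\Phi+\mathrm{Err})$. In both cases the second inequality holds on the arc. This proves (18).

Return to our curve and put $g=t^{-\gamma}e$. By (14), (18) and $\operatorname{ord}X\geq\gamma_*+1$, there is a nondecreasing $\varrho\ge0$ with $\varrho=O(t^{\epsilon/2})$ and

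$$t(g-\varrho)'\le-\max\{\tfrac12t^{-\gamma}\Phi,\ \kappa\operatorname{dist}(g,\mathcal V)\},\qquad\kappa=\frac1{2K_0}. \tag{19}$$

So $g$ has a limit $g_0\in(-\infty,+\infty]$ at $0$. If $g_0=+\infty$, then (19) gives $g\gtrsim t^{-\kappa/2}$, contrary to $|g|\le t^{-\epsilon}$. Thus $g_0$ is finite, and (19) forces $g_0\in\mathcal V$.

The function $h=g_0-g+\varrho$ is nonnegative and satisfies $th'\ge\kappa(h-\varrho)$. Integrating $(t^{-\kappa}h)'$ from $t$ up to a fixed time gives $h=O(t^{\epsilon/2})$. Consequently

$$e=g_0t^\gamma+O(t^{\gamma+\epsilon/2}),\qquad\int_0^tr^{-\gamma-1}\Phi\,dr=O(t^{\epsilon/2}).$$

Choose $N_1$ with $t^{-\gamma}\psi_{NN_1}\to g_0$. Then $\Phi$, $\Gamma_{N_1}$ and $X$ all have order at least $\gamma+\epsilon/2$. Apply Lemma 4.4 to $N_1$ with $k=\lfloor\gamma\rfloor$. It gives a basis $N'$ with $\operatorname{ord}(\Phi+\mathcal Z_{N'})\ge\gamma+\epsilon/2>\gamma_*$, a contradiction.

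**Step 2: a lower bound for $e$.** The function $\Phi+\mathcal Z$ is Lipschitz and has infinite order. It is therefore *flat*, that is, $O(t^k)$ for all $k$. By (15), $X$ is flat too.

At time $t$, let $N_t$ be balanced for $\xi=U+\bar U/t$ and $\omega=|M|+|\bar M|/t$. Then $P\lesssim\Phi+X/t$ is flat. By (12), $d_{NN_t}\equiv0$ for small $t$, so $Z$ and $e$ may be computed in the basis $N_t$. The same argument with the weights $|v|,|w|$ gives $\mathcal Z\lesssim\Phi$.

Fix $\gamma$ larger than the degrees of $a$ and $b$, and put $Y(t)=\int_0^tr^{-\gamma-1}\Phi\,dr$. By (15),

$$X\lesssim t\Phi+t^{\gamma+1}Y,\qquad\bar X\lesssim t^{\gamma+2}Y,\qquad P\lesssim\Phi+t^\gamma Y. \tag{20}$$

With $\vartheta=1/(3|E|+3)$, we claim that the negative part of $e$ satisfies

$$e^-\lesssim P^{1+\vartheta}+t^{\gamma+1}Y. \tag{21}$$

If $P=0$, then $e=0$. Otherwise the pigeonhole principle gives $h\in[P^{2/3},P^{1/3}]$ such that $E$ is the union of

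$$E_1=\{i:\xi_i>h\}\quad\text{and}\quad E_2=\{i:\xi_i\le P^\vartheta h\}.$$

Write $a,b,H$ for the data of $N_t$. Three facts hold.

- If $H_{ji}\ne0$ and $i,j$ lie in different parts, then $\xi_i\omega_j\le P^{1+\vartheta}$. This follows from balance and from $\omega\le P/h$ on $E_1$.
- For $i\in E_1$, (12) gives $\|b_i\|_t\lesssim P^{1/3}$. Since $P$ is flat, $b_i\equiv0$.
- For $j\in E_2$ with $a_j\not\equiv0$, (12) gives $\|a_j\|_t\omega_j\lesssim P\xi_j/\|a_j\|_t\le P^{1+\vartheta}$.

Substituting $v_j=a_j+\sum_i H_{ji}v_i$ and $w_i=b_i-\sum_j H_{ji}w_j$, we obtain

$$\begin{aligned}\sum_{E_1}v_i(r)w_i(\tau)&=a(r)\cdot w(\tau)+O(P^{1+\vartheta}),\\ \sum_{E_2}v_i(r)w_i(\tau)&=b(\tau)\cdot v(r)+O(P^{1+\vartheta}).\end{aligned} \tag{22}$$

These relations hold for $r=\tau=t$. They also hold when one of $r,\tau$ equals $t$ and the other is averaged over $[0,t]$.

Let $S_1$ be the part of $S$ coming from $E_1$, and $R_2$ the part of $R$ coming from $E_2$. Put $X_*=\sum_{E_1}U_i|\bar M_i|+\sum_{E_2}\bar U_i|M_i|$. By (22),

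$$\begin{aligned}e&=S_1+R_2+\sum_{E_2}M_i(U_i-v_i)-\sum_{E_1}(M_i-w_i)v_i+O(P^{1+\vartheta})\\&=S_1+R_2+O(X_*+\bar X+P^{1+\vartheta}).\end{aligned}$$

Apply the first inequalities of (9) and (10) on $E_2$ and the second ones on $E_1$. Together with (22), they give

$$X_*\lesssim t(S_1+R_2)+\int_0^t\|Z(r)\|_t\,dr+\bar X+tX_*+P^{1+\vartheta}.$$

The integral and $\bar X$ are $O(t^{\gamma+1}Y)$. Since $S_1+R_2\ge0$, (21) follows.

**Step 3: conclusion.** There is $\epsilon_0>0$ such that $t<\epsilon_0$ and $|\mathcal E|<\epsilon_0\Phi$ imply $\mathcal D\le-\Phi/2$. Otherwise curve selection would give an arc with $\mathcal E=o(\Phi)$ that contradicts Lemma 4.2.

We also have $|\mathcal D|\lesssim\mathcal Z\lesssim\Phi$. So $\mathcal D\le\gamma|\mathcal E|-\Phi/2$, provided that $\gamma$ in Step 2 is taken large enough. Now (14), (20) and (21) give

$$te'\le\gamma e-\Phi/3+O(t^{\gamma+1}Y).$$

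Since $e$ is flat, integration yields $e\le-t^\gamma Y/4$. Comparing this with (21) and (20), we get

$$t^\gamma Y\lesssim\Phi^{1+\vartheta}=(t^{\gamma+1}Y')^{1+\vartheta}.$$

Hence $Y'\gtrsim Y^{1/(1+\vartheta)}$. If $Y(t)>0$ for all $t>0$, this gives $Y\gtrsim t^{(1+\vartheta)/\vartheta}$, although $Y$ is flat. So $Y=0$ near $0$, and (20) gives $\bar U\cdot|\bar M|=\bar X=0$ there. □

## 5. Sufficient Conditions For Finite Structure

By compactness and time reversal, it suffices to examine an extremal to the right of a given time, which we take to be $0$. A relay with $\eta_c(0)\ne0$ keeps its state near $0$, and we absorb it into $u^0$ or $\mu^0$. Let $\mathcal A$ and $\mathcal B$ be the remaining input and output relays.

Define $K(\varepsilon)_{cc'}=G_{ji}(\varepsilon)$ for $c\in\mathcal B_j$ and $c'\in\mathcal A_i$. Put

$$U=\big(\bar\lambda_{\mathcal A},\ \bar\delta_{\mathcal A}-\bar\lambda_{\mathcal A},\ \eta_{\mathcal B}^+,\ \eta_{\mathcal B}^-\big),\qquad M=\big(-\eta_{\mathcal A}^-,\ -\eta_{\mathcal A}^+,\ \bar\delta_{\mathcal B}-\bar\lambda_{\mathcal B},\ \bar\lambda_{\mathcal B}\big).$$

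Let $\mathcal C$ index the first two blocks and $\mathcal S$ the last two. The relay rules give condition (i) of Theorem 4.1. The conclusion of that theorem says that each relay is off, on or singular near $0$.

By (6), $U$ minus an analytic function satisfies the equations of

$$L(\varepsilon)=\{v:\ v_1+v_2=0,\ \ v_3-v_4=K(\varepsilon)v_1\}$$

with $\mathcal I$ in place of $\varepsilon$. Likewise, $M$ minus an analytic function satisfies those of

$$L(-\varepsilon)^\perp=\{w:\ w_3+w_4=0,\ \ w_1-w_2=K(-\varepsilon)^*w_4\}.$$

It remains to obtain (ii) and (iii) for $L=L(0)$. We do this for $U$. The argument for $M$ is the same, with inputs and outputs interchanged.

Let $\alpha$ be the analytic function subtracted from $U$, with $\alpha(0)=0$. For each basis $N$ of $L$ and each $j\notin N$, there is a unique analytic *row* $\ell(\varepsilon)$ that annihilates $L(\varepsilon)$, is supported in $N\cup\{j\}$ and has $\ell_j=1$. Call this row *tight* if some limit point of $U(t)/t$ as $t\downarrow0$ vanishes on the support of $\ell(0)$.

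**Lemma 5.1.** *(a) There is a Lipschitz curve $v\in t\alpha'(0)+L$ with $v(0)=0$ and $(U-v)'=O(t)$.*

*(b) Suppose that, near $\varepsilon=0$, every tight row has constant support and every family of tight rows has constant rank. Then there are $a$ and $v$ as in (ii) and (iii) of Theorem 4.1.*

*Proof.* Each function $\alpha_\ell=\ell(\mathcal I)U=\ell(\mathcal I)\alpha$ is analytic. Hence

$$\ell(0)\big(U-t\alpha'(0)\big)'=O(t). \tag{23}$$

For (a), fix a basis $N$ and choose $v$ with $v_i=U_i$ for $i\in N$.

For (b), put $\xi=U+\bar U$, and let $\xi_\ell$ be the sum of the $\xi_i$ over the support of $\ell(0)$. If $\ell$ is tight, then (23) gives $\alpha_\ell=O(t^2)$. Constancy of its support gives

$$|\alpha_\ell|\lesssim\xi_\ell,\qquad|(\ell(0)U-\alpha_\ell)'|\lesssim\xi_\ell.$$

List the tight rows by nonincreasing vanishing order of $\alpha_\ell$, beginning with those for which $\alpha_\ell\equiv0$. Select a row if, at $\varepsilon=0$, it is independent of its predecessors. Choose a polynomial $a=t\alpha'(0)+O(t^2)$ such that, for each selected row, $\ell(0)a$ is the leading monomial of $\alpha_\ell$, or zero if $\alpha_\ell\equiv0$.

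By constancy of rank, each tight row is a sum $\ell=\sum_kh_k(\varepsilon)\ell^k$. Here the $h_k$ are analytic, and the $\ell^k$ are selected rows that occur no later than $\ell$. Then $\alpha_\ell=\sum_kh_k(\mathcal I)\alpha_{\ell^k}$. So $\alpha_\ell-\ell(0)a$ is zero or vanishes to higher order than $\alpha_\ell$, and its derivative is $O(|\alpha_\ell|)$. Therefore

$$|\ell(0)(U-a)'|\lesssim\xi_\ell. \tag{24}$$

For the remaining rows $\xi_\ell\gtrsim t$, and (24) follows from (23).

At each $t$ choose, measurably, a basis with $\xi_i\le\xi_j$ whenever $H_{ji}\ne0$. Define $v$ by $v(0)=0$, $v'\in a'+L$, and $v_i'=U_i'$ on this basis. Then (24) gives $|(U-v)'|\lesssim\xi$. □

**Theorem 5.2.** *Suppose that every polynomial with rational coefficients that vanishes at $(\chi_{ji}(0))_{i,j\ge2}$ vanishes at $(\chi_{ji}(\varepsilon))_{i,j\ge2}$ identically in $\varepsilon$. Then, for all data (3) and all $T,\theta,\varphi$, every extremal has finite structure. In particular, this holds if the numbers $\chi_{ji}(0)$, $i,j\ge2$, are algebraically independent over $\mathbb Q$.*

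*Proof.* We have $G=D_1(1/\chi_{ji})D_2$ with invertible analytic diagonal matrices $D_1,D_2$. So $L(\varepsilon)$ is a diagonal rescaling of a subspace defined over $\mathbb Q(\chi_{ji}(\varepsilon))$.

Consider an entry of a row, or a minor of a family of rows. Up to a nonvanishing analytic factor, it is a rational function over $\mathbb Q$ of the $\chi_{ji}(\varepsilon)$, with denominator nonzero at $\varepsilon=0$. If it vanishes at $0$, it vanishes identically. Thus Lemma 5.1(b) applies to $U$, and likewise to $M$. Theorem 4.1 completes the proof. □

The hypothesis also holds when the cross ratios are constant, and when there is only one input or one output.

**Theorem 5.3.** *Let $n=m=2$ and $0<\chi(0)\ne1$. If the data are simple, then every extremal has finite structure.*

*Proof.* After rescaling, and possibly interchanging the inputs,

$$G(0)=\begin{pmatrix}1&g\\g&1\end{pmatrix},\qquad0<g<1.$$

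We may assume that all four coordinates still have relays, since otherwise the proof of Theorem 5.2 applies.

*Limit points.* Use Lemma 5.1(a) for $U$ and $M$, so that $a$ and $b$ are linear. Then $\mathcal D_N=2\mathcal E_N-\Phi$ and $e=\mathcal E_N+O(t^3)$. Identity (16) does not depend on (iii), and it gives

$$(e/t^2)'=-(S+R)/t^3+O(1).$$

Since $e=O(t^2)$, the function $(S+R)/t^3$ is integrable. Since $(S+R)'=O(t)$, it follows that $S+R=o(t^2)$.

Each limit point of $(U,M)/t$ therefore satisfies the relay rules. It determines an *equilibrium*, by which we mean the following. An equilibrium is a pair $(u,\mu)$ such that, with $y=G(0)u$ and $q=G(0)^*\mu$, each of the pairs $(q_i,u_i)$ and $(y_j,\mu_j)$ lies on a fixed nondecreasing staircase. The staircase has one step for each relay of that coordinate. The steps are distinct and have positive heights, because the data are simple.

Form a bipartite graph whose vertices are the values of $u$ and of $\mu$, and whose edges are the equilibria. The set of equilibria is a finite union of closed product sets, and the limit set is connected. So the limit set lies in one component of this graph.

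*Paths are monotone.* Let $\Delta u\ne0$ and $\Delta\mu\ne0$ be consecutive moves along a path in the graph. Together they join two equilibria, so $\Delta u_i\Delta q_i\ge0$ and $\Delta y_i\Delta\mu_i\ge0$. With $p_{ij}=\Delta u_i\Delta\mu_j$, these inequalities read

$$p_{ii}+gp_{12}\ge0,\qquad p_{ii}+gp_{21}\ge0\qquad(i=1,2),$$

and we also have $p_{11}p_{22}=p_{12}p_{21}$.

If $p_{11}<0$, then $p_{12},p_{21}>0$ and $p_{11}p_{22}\le g^2p_{12}p_{21}$, which is impossible. So $p_{11}\ge0$. Moreover $\Delta y_1\Delta q_1\ge0$. For $p_{11}>0$ this follows from

$$p_{11}\,\Delta y_1\Delta q_1=(\Delta u_1\Delta q_1)(\Delta y_1\Delta\mu_1).$$

For $p_{11}=0$ it holds because all $p_{ij}$ are then nonnegative. The same statements hold for the index $2$.

Neither $(\Delta u_i,\Delta y_i)$ nor $(\Delta\mu_i,\Delta q_i)$ is zero. So these four numbers share a weak sign, and this sign propagates along the path. All $u_i$ and $y_j$ are therefore monotone along paths, and the graph has no cycles.

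*Tight rows.* A *wall* is a line in the $u$-plane on which $u_i$ equals a plateau value of its staircase, or $y_j$ equals a jump point of its staircase. To an input wall $\Lambda$ attach the linear form

$$[\Lambda]=\sum_{\text{off}}v_{1c}-\sum_{\text{on}}v_{2c},$$

where the sums run over the relays of that input. To the wall of an output relay $c$ attach $[\Lambda]=v_{4c}-v_{3c}$. These forms are linearly independent.

An element of $L(\varepsilon)^\perp$ has the form $(\ell_1,\ell_2,-\ell_4,\ell_4)$ with $\ell_1-\ell_2=K(\varepsilon)^*\ell_4$. For a tight row, simplicity implies that $\ell(0)$ involves at most one coordinate of each input relay and at most one relay of each output. So $\ell(0)$ is a combination of the forms of walls through a point $u$ of the limit set. Its coefficients are $(G(0)^*\zeta,\zeta)$ for some $\zeta\ne0$.

At most one of these four coefficients can vanish. Exactly one does, since $\ell(0)$ has minimal support. The row $\ell(\varepsilon)$ has the same description with $G(\varepsilon)$, so its support is constant.

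A family of tight rows at one point has constant rank, namely the smaller of $2$ and the number of different supports. It now suffices to show that, at $\varepsilon=0$, the spans belonging to different points form a direct sum.

Suppose they do not. By the independence of the forms $[\Lambda]$, there is a finite nonempty set $\mathcal P$ of points of the limit set with this property: each point of $\mathcal P$ lies on three walls, each of which contains another point of $\mathcal P$.

Fix a point of $\mathcal P$, and let $u\in\mathcal P$ be farthest from it in the tree. All paths from $u$ to the rest of $\mathcal P$ leave through the same vertex $\mu$. The set

$$Q=\{u':(u',\mu)\text{ is an equilibrium}\}$$

is convex and lies on one side of every wall. By monotonicity, each of the three walls through $u$ contains a point of $Q\setminus\{u\}$. But at most two supporting lines through a given point of a planar convex set can meet the set again. This is a contradiction.

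Lemma 5.1(b) therefore applies to $U$, and symmetrically to $M$. Theorem 4.1 completes the proof. □

Theorems 3.2, 5.2 and 5.3 combine as follows.

**Corollary 5.4.** *Let $n=m=2$ and $\chi(0)\ne1$, and let $\chi-\chi(0)$ have a zero of odd order at $0$. Assume that $\chi(0)$ is not a negative irrational algebraic number. Then some problem $(PC)$ with these matrices and simple data has a chattering extremal if and only if $\chi(0)$ is a negative rational number.*

## 6. An Application To First Order State Constraints

The data in Theorem 3.2 depend on time, and the boundary conditions are special. Neither feature is needed for chattering.

**Example 6.1.** *Let $\omega\ne0$ and $A=\omega\begin{pmatrix}0&-1\\1&0\end{pmatrix}$. Consider the problem*

$$\text{minimize}\ \int_0^1\|x\|_1\,dt,\qquad x'\in Ax+\{v:\|v\|_1\le1\},\qquad x(0)=\theta. \tag{25}$$

*For every sufficiently small $\theta\ne0$, each optimal trajectory reaches the origin at a time $\tau<1$ and chatters. The sign pattern of $(x_1,x_2)$ is not constant on any interval $(\tau-\epsilon,\tau)$.*

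The substitution $v=\frac12(u_1+u_2,\,u_2-u_1)$, $|u_i|\le1$, together with the corresponding linear change of state, puts (25) in the form $(PC)$. Its cross ratio is $\chi=-\big((1-\omega\varepsilon)/(1+\omega\varepsilon)\big)^2$.

*Proof.* Optimal trajectories exist by compactness. Near the origin, every velocity with $\|x'\|_1\le1/2$ is admissible. Put $V(t)=\int_t^1\|x\|_1$. Comparison with straight motion to the origin shows that $V(t)\le\|x(t)\|_1^2$ whenever $t\le1/2$ and $x(t)$ is small.

In particular $V(0)\le\|\theta\|_1^2$. Trajectories are uniformly Lipschitz, so $x$ stays small. Hence $V'\le-\sqrt V$, and $x$ reaches $0$ at a first time $\tau\le2\|\theta\|_1$ and stays there.

The conditions (5) read

$$x'=Ax+v,\qquad p'=Ap+\mu,\qquad v\in\partial\|p\|_\infty,\qquad\mu\in\partial\|x\|_1.$$

On $[\tau,1]$ we have $v=0$, and therefore $p=0$. The pair $(x(\tau-t),-p(\tau-t))$ solves the same system with $-\omega$ in place of $\omega$. It starts at $(0,0)$ and has $x\ne0$ for $t>0$. After a reflection, we may assume that the frequency of this reversed system is positive, and we call it $\omega$ again.

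Suppose that near $t=0$ the structure is finite, or the sign pattern is constant. After a rotation through a multiple of $\pi/2$, one of two cases holds near $0$.

*Case 1: $\mu\equiv(1,1)$.* Then $p=t(1,1)+\frac12\omega t^2(-1,1)+O(t^3)$, so $v=(0,1)$. It follows that $x_2>0$ and $x_1'=-\omega x_2<0$. Thus $x_1<0$, which contradicts $\mu_1=1$.

*Case 2: $x_1\equiv0$ and $x_2>0$.* Then $v_1=\omega x_2\in(0,1)$ and $p_2=t+O(t^2)>0$. So $\|v\|_1=1$ and both coordinates of $v$ are nonzero, which forces $p_1=p_2$. Differentiating gives $\mu_1=1+2\omega p_1>1$, again a contradiction. □

Now add two states $h_1,h_2$ with $|h_j'|\le2$ and $h_j(0)=|\theta_j|$. Minimize $\int_0^1(h_1+h_2)\,dt$ under the four state constraints $h_j\pm x_j\ge0$. These constraints are of first order, and their derivatives have linearly independent gradients with respect to the four controls.

The optimal trajectories are those of (25), with $h_j=|x_j|$. So the contact set of at least one constraint has infinitely many components, and no optimal trajectory is piecewise analytic. For $\omega=0$ this problem is a separated continuous linear program with constant data. Pullan's theorem [10] therefore fails once an arbitrarily small drift $Ax$ is allowed.

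## 7. Conclusions

For problems of the form (1)–(3), relative degree one does not guarantee that extremals have finitely many arcs. A negative rational cross ratio allows a closed cycle of relay settings, and a lower order term of odd order drives the trajectory around this cycle. With two inputs and two outputs, a transcendental cross ratio excludes chattering for all data. A positive cross ratio different from one excludes it for simple data. The main cases left open are negative irrational algebraic cross ratios, and negative rational ones for which $\chi-\chi(0)$ has a zero of even order.
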